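# Leader Stochastic Gradient Descent Beyond the 1/k Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Leader Stochastic Gradient Descent (LSGD), the distributed method of Teng et al. [1] in which $p$ workers run SGD while being attracted to the one with the lowest loss. On smooth strongly convex problems, its known guarantee is that of a single SGD worker: an error floor $O(\eta)$ for a constant learning rate $\eta$, and a rate $O(1/k)$ for a decreasing one. We prove three results. (i) If the gradient noise is Lipschitz at the optimum and has more than four moments, as in every smooth finite sum, then LSGD with a suitable fixed pull has error floor $O(\eta^2)$ and last-iterate rate $O(1/k^2)$. Two workers suffice, and both orders are exact. (ii) Under the variance bound of [1] alone, the original guarantee is tight for every $p$, so that following the best worker gives no parallel speedup. (iii) A slight randomization of the leader gives the rate $O(1/(pk))$ under that variance bound, in every dimension, and preserves (i). No algorithm has a better dimension-free dependence on $p$ and $k$.

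## 1 Introduction

Data-parallel training is useful to the extent that several workers reach a given accuracy sooner than one. Most methods achieve this by averaging. Minibatch SGD averages gradients [2], Local SGD averages parameters periodically [3], and EASGD ties the workers to a moving average [4]. For strongly convex objectives, averaging over $p$ workers can improve the error after $k$ steps from $O(1/k)$ to $O(1/(pk))$. Methods that see only noisy first-order information cannot improve this order [5].

LSGD [1] replaces averaging by selection. The workers compare their losses, the best one broadcasts its parameters, and the others move toward it. Let the objective be $m$-strongly convex with condition number $\kappa$, and let the gradient variance be at most $\sigma^2+\nu|\nabla f|^2$. The main theorem of Teng et al. [1, Theorem 1] gives, for each worker,

$$
\limsup_{k\to\infty}\mathbb Ef(x_k)-f^*\le\tfrac12\eta\kappa\sigma^2\quad(\eta\text{ constant}),\qquad \mathbb Ef(x_k)-f^*=O(1/k)\quad(\eta_k=\Theta(1/k)).\tag{1}
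$$

These are the bounds for sequential SGD [6]. They show that the leader does no harm, but they quantify no benefit. Among later variants, GRAWA [7] has the same bounds for a weighted center, and AL-DSGD [8] has a non-convex guarantee with a pull that vanishes with the horizon. For the related Evolutionary SGD [9], the guarantee is that the best loss never increases. We know of no earlier improvement of (1) for LSGD in either $k$ or $p$.

This paper improves both, and shows which changes to the hypotheses are needed.

| Gradient noise | Exact leader, [1] | Exact leader, this paper | Randomized leader, this paper |
|---|---|---|---|
| Variance bound only | $O(1/k)$ | $\Omega(1/k)$ in the worst case, for all $p$ | $O(1/(pk))$ |
| Lipschitz at the optimum | $O(1/k)$ | $O(1/k^2)$ | $O(1/k^2)$ and $O(1/(pk))$ |

Thus, on a fixed problem with Lipschitz noise, two LSGD workers have a better asymptotic rate than minibatch SGD with any fixed number of workers. This is possible because the leader is chosen from exact function values, as in [1, Theorem 1].

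That selection turns a random perturbation into first-order descent is the principle of random search. Our constant $\rho$ and the selection gain in Lemma 9 are modeled on the stochastic three points method of Bergou, Gorbunov and Richtárik [10, Assumption 3.3, Lemma 3.5]. Their method even converges linearly, at a dimension-dependent speed, using directions that span the space and steps computed from function values. Our result concerns LSGD itself, whose steps are prescribed, whose workers move only part of the way to the leader, and whose noise may be confined to a subspace.

Our randomized leader uses Gibbs weights, as does consensus-based optimization [11]. At infinite temperature its pull becomes broadcast gossip [12]. The last-iterate analysis adapts the last-exit argument of Pemantle and Rosenthal [13].

Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

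## 2 The LSGD Algorithm

### 2.1 Motivating example

Let $f(x)=x^2/2$ on the line, with gradient noise $\pm\sigma$. Two workers start at $x$, each takes one SGD step, and the better point is kept. With probability $3/4$, at least one noise term pushes toward the origin. If $(1-\eta)|x|\ge\eta\sigma$, the expected new distance to the origin is therefore
$$(1-\eta)|x|-\eta\sigma/2.$$
The noise acts as a restoring force until $|x|$ is of order $\eta\sigma$, where the loss is of order $\eta^2\sigma^2$.

Now let $f(x)=|x|^2/2$ in the plane, with noise of length $\sigma$ perpendicular to $x$. Both candidates have squared norm $(1-\eta)^2|x|^2+\eta^2\sigma^2$. Selection gains nothing, and the loss settles at order $\eta\sigma^2$. This second noise is discontinuous at the optimum. Theorem 1 shows that Lipschitz noise cannot behave in this way.

### 2.2 Updates and leader rules

There are $p\ge2$ workers, with deterministic starting points $x_0^1,\dots,x_0^p\in\mathbb R^d$. The iteration analyzed in [1, Theorem 1] is

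$$
x_{k+1}^i=x_k^i-\eta_kg_k^i-\beta_k(x_k^i-z_k),\qquad g_k^i=\nabla f(x_k^i)+\xi(x_k^i,\omega_k^i).\tag{2}
$$

The samples $\omega_k^i$ are i.i.d., and $\mathbb E\,\xi(x,\omega)=0$ for every $x$. The leader is $z_k=x_k^{I_k}$. In the notation of that theorem, the *pull* is $\beta_k=\eta_k\lambda_k$. Our upper bounds keep $\beta_k=\beta$ fixed as the learning rate decreases, as does the implementation in [1, Algorithm 1].

We consider two rules for choosing $I_k$.

**Exact leader.** $I_k$ is the smallest index minimizing $f(x_k^i)$.

**Tempered leader.** With $z_{-1}=x_0^1$, draw $I_k$ according to

$$
\Pr(I_k=i)\propto\exp\big(-f(x_k^i)/T_k\big),\qquad T_k=4pM\max_j|x_k^j-z_{k-1}|^2,\tag{3}
$$

where $M$ is the smoothness constant of $f$. If $T_k=0$, all workers coincide and we take $I_k=1$.

Equivalently, $I_k$ minimizes $f(x_k^i)-T_kZ_k^i$, where the $Z_k^i$ are fresh independent centered standard Gumbel variables. This is stochastic leader selection with deliberately added evaluation noise. It costs one extra scalar per worker, and only one parameter vector is broadcast per step.

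## 3 Theoretical Analysis

We write $|\cdot|$ for the Euclidean norm and $\|X\|_s=(\mathbb E|X|^s)^{1/s}$. The first two assumptions are those of [1].

**Assumption 1.** $f$ is $m$-strongly convex and $\nabla f$ is $M$-Lipschitz. Its minimizer is $x^*$, and we put $f^*=f(x^*)$ and $\kappa=M/m$.

**Assumption 2.** $\mathbb E|\xi(x,\omega)|^2\le\sigma^2+\nu|\nabla f(x)|^2$ for all $x$.

We call positive learning rates *admissible* if

$$
0\le\frac1{\eta_{k+1}}-\frac1{\eta_k}\le\frac m{16}\qquad\text{for all }k.
$$

This includes constant rates and the rates $\eta_k=c/(m(k+k_0))$ with $c\ge16$ and $k_0>0$.

### 3.1 Convergence Rates under Lipschitz Noise

Write $\sigma_s=\|\xi(x^*,\omega)\|_s$.

**Assumption 3.** For some $q>4$ and $L\ge0$, we have $0<\sigma_q<\infty$ and
$$\|\xi(x,\omega)-\xi(x^*,\omega)\|_q\le L|x-x^*|\qquad\text{for all }x.$$

The requirement $\sigma_q>0$ only excludes the case with no noise at the optimum, where [1] already gives linear convergence. The other requirements hold for additive noise with $q$ moments. They also hold for minibatch gradients of any finite sum of functions with Lipschitz gradients, convex or not.

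Let $V$ be the range of the covariance matrix of $\xi(x^*,\omega)$. Let $P$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$. Define

$$
\rho=\min_{u\in V,\ |u|=1}\mathbb E|\langle u,\xi(x^*,\omega)\rangle|,\qquad
L_\perp=\sup_{x\ne x^*}\frac{\|Q\xi(x,\omega)\|_2}{|x-x^*|}.
$$

By compactness, $0<\rho\le\sigma_q$. Since $\xi(x^*,\omega)\in V$ almost surely, $L_\perp\le L$.

**Theorem 1.** *Let Assumptions 1 and 3 hold. Use the exact or the tempered leader, with a fixed pull $\beta\in(0,1]$ such that*

$$
16\,p\beta L_\perp^2\le m^2.\tag{4}
$$

*There are $C,\varepsilon>0$, depending only on $\kappa,L/m,p,\beta,q$, with the following property. If the learning rates are admissible and $m\eta_k\le\varepsilon$ for all large $k$, then every worker $i$ satisfies*

$$
\frac{m\sigma_2^2}{8}\ \le\ \limsup_{k\to\infty}\frac{\mathbb Ef(x_k^i)-f^*}{\eta_k^2}\ \le\ C\,\frac{m\sigma_q^4}{\rho^2}.
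$$

*In particular, a small constant learning rate gives an error floor $\Theta(\eta^2)$. The rates $\eta_k=c/(m(k+k_0))$ with $c\ge16$ give $\mathbb Ef(x_k^i)-f^*=O(1/k^2)$.*

If the noise is additive, or its covariance at $x^*$ is nonsingular, then $L_\perp=0$ and every $\beta\in(0,1]$ is allowed. Otherwise (4) holds for all sufficiently small $\beta$.

For $\beta\le1/(2\kappa)$ and small learning rates, the parameter conditions of [1, Theorem 1] also hold. The two theorems then describe the same run, and Theorem 1 squares the order of both bounds in (1).

The dimension enters the upper bound only through $\sigma_q/\rho$. For example, additive noise $N(0,\sigma^2I/d)$ has $\rho=\sigma\sqrt{2/(\pi d)}$. The rate with $c=16$ is then $O(d\sigma^2/(mk^2))$.

### 3.2 Limits of Exact Leader Selection

One might hope to improve (1) with no further assumption, at least by a factor that grows with $p$. For the exact leader this is impossible.

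**Theorem 2.** *Let $f(x)=\frac m2|x|^2$ on $\mathbb R^6$ and let $\sigma>0$. Fix admissible learning rates and nonincreasing pulls $\beta_k\ge0$ with $\beta_0+m\eta_0\le1$. There is an unbiased oracle with $|\xi(x,\omega)|\le\sigma$ such that, for every $p\ge2$ and suitable starting points, LSGD with the exact leader satisfies*

$$
f(x_k^i)-f^*\ge\frac{\eta_k\sigma^2}{36}\qquad\text{for all }i\text{ and }k
$$

*on every sample path. Whenever $\beta_k\ge16m\eta_k$, the average of the workers has error at least $\eta_k\sigma^2/144$.*

The Lipschitz condition therefore cannot be dropped from Theorem 1, even for bounded noise. In the construction, one worker sees slightly less noise than the others and stays the leader forever. It receives no information from the other $p-1$ workers.

### 3.3 Linear Speedup from Stochastic Leader Selection

The tempered rule removes this obstruction by treating nearly equal losses as ties.

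**Theorem 3.** *Let Assumptions 1 and 2 hold. Use the tempered leader, a fixed pull $0<\beta\le1/p$, and admissible learning rates with $M\eta_0\le\beta/2$ and $20\nu M\eta_0\le1$. Put*
$$\Delta_0=f\Big(\frac1p\sum_ix_0^i\Big)-f^*+2M\max_{i,j}|x_0^i-x_0^j|^2.$$
*Then, for every worker $i$ and every $k\ge0$,*

$$
\mathbb Ef(x_k^i)-f^*\le3\Delta_0\prod_{j<k}\Big(1-\frac{m\eta_j}2\Big)+21\kappa\sigma^2\Big(\frac{\eta_k}p+\frac{M\eta_k^2}\beta\Big).
$$

Take $\beta=1/p$ and $\eta_k=16/(m(k+k_0))$ with $k_0=32\kappa\max\{p,10\nu\}$. Up to an absolute constant, the bound becomes

$$
\frac{\kappa\sigma^2}{mpk}+\frac{p\kappa^2\sigma^2}{mk^2}+\Delta_0\Big(\frac{k_0}{k+k_0}\Big)^8 .
$$

The leading term improves (1) by a factor of order $p$. It retains the factor $\kappa$ of (1), which averaging methods can remove by also averaging over time [3].

The temperature in (3) is large enough for Theorem 3 and small enough for Theorem 1. If Assumption 3 and (4) also hold, a single run satisfies both bounds.

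Finally, a standard Gaussian argument shows that $1/(pk)$ is the best dimension-free order, even with exact function values.

**Proposition 4.** *Let $d\ge2n$, let $f_\theta(x)=\frac m2|x|^2-m\langle\theta,x\rangle$, and let the gradient noise be $N(0,\sigma^2I/d)$. Draw $\theta\sim N(0,\sigma^2I/(m^2dn))$. The output $\hat x$ of any algorithm using $n$ stochastic gradients and $n$ exact function values satisfies*
$$\mathbb E[f_\theta(\hat x)-f_\theta^*]\ge\frac{\sigma^2}{8mn}.$$

For $k$ steps of LSGD we have $n=pk$. This oracle satisfies Assumption 3, so a $1/k^2$ bound cannot hold uniformly in the dimension.

## 4 Conclusion

Under Lipschitz noise, leader selection improves the error of LSGD from order $\eta_k$ to order $\eta_k^2$. Under a variance bound alone, the exact leader can give no improvement, while a tempered leader gives linear speedup. Like the convergence rates in [1, Theorem 1], these results concern strongly convex objectives and a leader that is kept up to date. We have not treated stale leaders, and we have not optimized the constant $C$ in Theorem 1.

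## References

[1] Y. Teng, W. Gao, F. Chalus, A. Choromanska, D. Goldfarb, A. Weller. Leader stochastic gradient descent for distributed training of deep learning models. NeurIPS, 2019. Extended version: arXiv:1905.10395.

[2] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.

[3] S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.

[4] S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.

[5] M. Raginsky, A. Rakhlin. Information-based complexity, feedback and dynamics in convex programming. IEEE Trans. Inf. Theory, 2011.

[6] L. Bottou, F. E. Curtis, J. Nocedal. Optimization methods for large-scale machine learning. SIAM Review, 2018.

[7] T. Dimlioglu, A. Choromanska. GRAWA: Gradient-based weighted averaging for distributed training of deep learning models. AISTATS, 2024.

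[8] H. He, J. Wang, A. Choromanska. Adjacent leader decentralized stochastic gradient descent. arXiv:2405.11389, 2024.

[9] X. Cui, W. Zhang, Z. Tüske, M. Picheny. Evolutionary stochastic gradient descent for optimization of deep neural networks. NeurIPS, 2018.

[10] E. H. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. SIAM J. Optim., 2020. arXiv:1902.03591.

[11] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. Math. Models Methods Appl. Sci., 2017.

[12] T. C. Aysal, M. E. Yildiz, A. D. Sarwate, A. Scaglione. Broadcast gossip algorithms for consensus. IEEE Trans. Signal Process., 2009.

[13] R. Pemantle, J. S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. Stochastic Process. Appl., 1999.

[14] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.

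[15] K. L. Chung. On a stochastic approximation method. Ann. Math. Statist., 1954.

---

# Supplementary Material

This Supplement proves the statements of Section 3 in order, after fixing notation and three general lemmas.

## 5 Proofs of Theoretical Results

### 5.1 Definitions and Notation

Let $\mathcal F_k$ contain all randomness up to and including the choice of $I_k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Given $\mathcal F_k$, the vectors $\xi_k^i=\xi(x_k^i,\omega_k^i)$ are independent and centered. A bar denotes an average over the workers. Define

$$
\delta_k^i=x_k^i-\bar x_k,\qquad w_k=(1-\beta)\bar x_k+\beta z_k,\qquad u_k=\nabla f(w_k),\qquad \bar\nabla_k=\frac1p\sum_i\nabla f(x_k^i).
$$

For a fixed pull $\beta$, averaging (2) gives

$$
\bar x_{k+1}=w_k-\eta_k\bar g_k,\qquad w_k=\bar x_k+\beta\delta_k^{I_k}.\tag{5}
$$

Symbols introduced inside a proof are local to that proof.

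### 5.2 Technical Preliminaries

We use the following standard consequences of Assumption 1 without comment:

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac M2|y-x|^2,\qquad
2m(f(x)-f^*)\le|\nabla f(x)|^2\le2M(f(x)-f^*),
$$
$$
f(x)-f^*\ge\tfrac m2|x-x^*|^2,\qquad\langle\nabla f(x),x-x^*\rangle\ge m|x-x^*|^2.
$$

Also, $x\mapsto x-t\nabla f(x)$ is nonexpansive for $0\le t\le2/M$. For vectors $a,b$ and $\beta\in(0,1]$, convexity gives

$$
|(1-\beta)a+b|^2\le(1-\beta)|a|^2+|b|^2/\beta.\tag{6}
$$

Admissible learning rates satisfy

$$
\frac{\eta_k}{\eta_{k+1}}\le1+\frac{m\eta_k}{16},\qquad\eta_{k+1}^2\ge\Big(1-\frac{m\eta_k}8\Big)\eta_k^2,\qquad\sum_k\eta_k=\infty.\tag{7}
$$

**Lemma 5** (Rio [14, Proposition 2.1]). *Let $s>2$, and let $X,Y\in L^s$ be real random variables with $\mathbb E[Y\mid X]=0$. Then $\|X+Y\|_s^2\le\|X\|_s^2+(s-1)\|Y\|_s^2$.*

The next lemma is a form of Chung's lemma [15].

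**Lemma 6.** *Let the learning rates be admissible, and let $0\le j\le4$ and $c>0$. Suppose a finite nonnegative sequence satisfies, for all large $k$,*
$$y_{k+1}\le(1-b_k)y_k+cb_k\eta_k^j,\qquad m\eta_k/2\le b_k\le1.$$
*Then $y_k\le5c\eta_k^j$ for all large $k$.*

*Proof.* By (7), $(\eta_k/\eta_{k+1})^j\le e^{b_k/2}\le(1-b_k/2)^{-1}\le2$. Since $1-b_k\le(1-b_k/2)^2$, the ratios $s_k=y_k/\eta_k^j$ satisfy
$$s_{k+1}\le(1-b_k/2)s_k+2cb_k.$$
As $\sum b_k=\infty$, it follows that $\limsup s_k\le4c$. ∎

The following lemma adapts the last-exit decomposition of [13]. A moving threshold lets us handle an error term with only unconditional moment bounds and track the dependence on the drift.

**Lemma 7.** *Let $q>4$, $a,\eta\in(0,1]$, $H\ge1$ and $N=\lceil1/\eta\rceil$. Let $r_k,B_k\ge0$ be adapted. Suppose that $\|r_{K-N}\|_4^2\le H\eta$ and that, for $K-N\le k<K$,*

$$
\mathbb E_kr_{k+1}^2\le r_k^2-4a\eta r_k+\eta^2B_k,\qquad\|B_k\|_{q/2}\le H,\qquad\|r_{k+1}-r_k\|_q\le H\eta.
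$$

*Then $\mathbb Er_K^2\le C\eta^2/a^2$, where $C$ depends only on $H$ and $q$.*

*Proof.* Put $t=\eta/a$ and $b=a\eta\le t$. For $k=K-l$, on the event $r_k>t+bl$, Jensen's inequality and $\sqrt{r^2+s}\le r+s/(2r)$ give

$$
\mathbb E_kr_{k+1}\le r_k-2b+\frac{\eta^2B_k}{t+bl}.\tag{8}
$$

For $1\le n\le N$ define

$$
S_n=\sum_{l=1}^n\big(r_{K-l+1}-\mathbb E_{K-l}r_{K-l+1}\big),\qquad W_n=\sum_{l=1}^n\frac{\eta^2B_{K-l}}{t+bl},\qquad J_n=|r_{K-n+1}-r_{K-n}|,
$$

and let $S_0=W_0=0$.

Let $n$ be the smallest index in $\{1,\dots,N\}$ with $r_{K-n}\le t+bn$, or let $n=N$ if there is none. In both cases $r_{K-n}\le t+bn+(r_{K-N}-bN)_+$, and (8) holds for every $l<n$. Summing over those $l$ gives
$$r_K\le r_{K-n}+J_n+S_{n-1}+W_{n-1}-2b(n-1).$$
Hence, pathwise,

$$
r_K\le3t+(r_{K-N}-bN)_++\max_{1\le n\le N}\big(J_n+S_{n-1}+W_{n-1}-bn\big)_+.\tag{9}
$$

We will use the inequality $(y-s)_+^2\le y^\alpha/s^{\alpha-2}$, valid for $y\ge0$, $s>0$ and $\alpha\ge2$. Since $bN\ge a$, the case $\alpha=4$ bounds the $L^2$ norm of the second term of (9) by $Ht$.

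For the last term, define for $j\ge0$

$$
n_j=\min\{N,\lfloor2^j/a^2\rfloor\},\qquad X_j=\max_{1\le n\le n_j}(J_n+|S_{n-1}|),\qquad Y_j=W_{n_j}.
$$

Each $S_n$ with $n\le n_j$ is a difference of two values of one martingale started at time $K-n_j$. The increments of this martingale have $L^q$ norm at most $2H\eta$. Lemma 5 and Doob's inequality give $\|\max_{n\le n_j}|S_n|\|_q\le C\eta\sqrt{n_j}$. Also $\|\max_{n\le n_j}J_n\|_q\le H\eta n_j^{1/q}$. Therefore

$$
\|X_j\|_q\le C2^{j/2}t,\qquad\|Y_j\|_{q/2}\le H\eta^2\int_0^{2^j/a^2}\frac{dl}{t+bl}=Ht\log(1+2^j)\le H(j+1)t.
$$

If $j\ge1$ and $2^{j-1}/a^2<n\le2^j/a^2$, then $bn>2^{j-1}t$. So the last term of (9) is at most

$$
X_0+Y_0+\sum_{j\ge1}\big[(X_j-2^{j-2}t)_++(Y_j-2^{j-2}t)_+\big].
$$

Taking $\alpha=q$ and $\alpha=q/2$ respectively, we obtain

$$
\mathbb E(X_j-2^{j-2}t)_+^2\le Ct^2\,2^{-j(q/2-2)},\qquad
\mathbb E(Y_j-2^{j-2}t)_+^2\le Ct^2(j+1)^{q/2}\,2^{-j(q/2-2)}.
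$$

The square roots of these bounds are summable because $q>4$. Thus $\|r_K\|_2\le Ct$. ∎

### 5.3 Proofs from Section 3.1

We first show that the error is $O(\eta_k)$ in a higher moment. We then show that selection reduces the gradient along $V$ to order $\eta_k$. Finally, we show that the gradient steps reduce the error along $V^\perp$ to the same order.

**Normalization.** Put $s=\sigma_q/m$ and replace $f$ by $y\mapsto(f(x^*+sy)-f^*)/(ms^2)$. The iteration and both leader rules keep their form. The parameters $\eta_k,M,L,L_\perp,\rho,\sigma_2$ become

$$m\eta_k,\quad\kappa,\quad L/m,\quad L_\perp/m,\quad\rho/\sigma_q,\quad\sigma_2/\sigma_q,$$

and the ratio in Theorem 1 is divided by $m\sigma_q^2$. We may therefore assume throughout this subsection that

$$
m=1,\qquad\sigma_q=1,\qquad x^*=0,\qquad f^*=0,\qquad\rho\le1.
$$

Constants $C$ depend only on $M,L,p,\beta,q$, and in particular not on $\rho$. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$. We take $\varepsilon\le\min\{\beta/2,\,1/M,\,1/(1+L)\}$ and decrease it once more in Lemma 10. All recursions are used only for $k$ so large that $\eta_k\le\varepsilon$.

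Set

$$
R_k=\max_i|x_k^i|,\qquad D_k=\max_{i,j}|x_k^i-x_k^j|,\qquad G_k=\max_i|g_k^i|,\qquad A_k=D_k+\eta_kG_k.
$$

Let $\mathcal H_k$ be the convex hull of the workers at step $k$. It contains $\bar x_k$, $z_k$, $w_k$ and every point $x_{k+1}^i+\eta_kg_k^i$. From (2),

$$
D_{k+1}\le(1-\beta)D_k+2\eta_kG_k,\qquad|y-x|\le A_k\quad\text{for all }x\in\mathcal H_k,\ y\in\mathcal H_{k+1}.\tag{10}
$$

Define $D_k^\perp,G_k^\perp,A_k^\perp$ in the same way, using the seminorm $|Q\,\cdot|$. Then (10) also holds for this seminorm.

Let $h(x)=f(x)-\min_{v\in V}f(x+v)$ be the part of the loss that can be removed by moving along $V$. Clearly $0\le h\le f$.

**Lemma 8.** *For all $x,y$:*

*(a) $|P\nabla f(x)|^2/(2M)\le h(x)\le|P\nabla f(x)|^2/2$;*

*(b) $h(y)-h(x)\le f(y)-f(x)+M|x|\,|Q(y-x)|$;*

*(c) $|\sqrt{h(y)}-\sqrt{h(x)}|\le\sqrt{M/2}\,|y-x|$.*

*Proof.* Part (a) is the standard gradient inequality for the restriction of $f$ to $x+V$.

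Let $\pi(x)$ minimize $f$ on $x+V$, and put $\gamma=\nabla f(\pi(x))\in V^\perp$. Then $|\gamma|^2\le2Mf(\pi(x))\le2Mf(x)\le M^2|x|^2$. By convexity,

$$
f(\pi(y))-f(\pi(x))\ge\langle\gamma,\pi(y)-\pi(x)\rangle=\langle\gamma,y-x\rangle=\langle\gamma,Q(y-x)\rangle.
$$

This proves (b). Together with smoothness, it also gives

$$
0\le h(y)\le h(x)+\langle\nabla f(x)-\gamma,y-x\rangle+\tfrac M2|y-x|^2.
$$

Minimizing the right side over $y$ shows that $|\nabla f(x)-\gamma|^2\le2Mh(x)$. Substituting back gives $h(y)\le(\sqrt{h(x)}+\sqrt{M/2}\,|y-x|)^2$. Part (c) follows by symmetry. ∎

**Lemma 9** (One-step descent with a selection gain). *There are random variables $\Gamma_k,\mathcal E_k\ge0$ such that*

$$
f(w_{k+1})\le(1-\eta_k)f(w_k)-\eta_k\langle u_k,\bar\xi_k\rangle-\beta\Gamma_k+\mathcal E_k,\tag{11}
$$
$$
\mathbb E_k\Gamma_k\ge\frac{\eta_k}4\big(\rho|Pu_k|-LMR_k^2\big),\qquad\|\mathcal E_k\|_{q/2}\le C\|A_k\|_q^2.\tag{12}
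$$

*Proof.* Let $e=f(z_{k+1})-\min_if(x_{k+1}^i)$. For the exact leader, $e=0$. For the tempered leader, (10) gives $T_{k+1}\le4pMA_k^2$, so
$$e\le4pMA_k^2\max_{i,j}(Z_{k+1}^i-Z_{k+1}^j).$$
The Gumbel variables are independent of $A_k$ and have all moments. In both cases, $\mathcal E_k=MA_k^2+e$ satisfies the second bound in (12).

Put $a_i=\langle u_k,x_{k+1}^i-w_k\rangle$ and $\Gamma_k=\bar a-\min_ia_i$. By convexity, smoothness and (10),

$$
f(w_{k+1})\le(1-\beta)f(\bar x_{k+1})+\beta f(z_{k+1})\le f(w_k)+\bar a-\beta\Gamma_k+\tfrac M2A_k^2+e.
$$

By (5), $\bar a=-\eta_k\langle u_k,\bar\nabla_k\rangle-\eta_k\langle u_k,\bar\xi_k\rangle$. Since $|\bar\nabla_k-u_k|\le MD_k$ and $M\eta_k\le1$,

$$
-\eta_k\langle u_k,\bar\nabla_k\rangle\le-\tfrac{\eta_k}2|u_k|^2+\tfrac{\eta_k}2M^2D_k^2\le-\eta_kf(w_k)+\tfrac M2A_k^2.
$$

This proves (11).

For $i\ne j$ we have $\min_la_l\le\frac12(a_i+a_j)-\frac12|a_i-a_j|$. Averaging over pairs gives

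$$
\Gamma_k\ge\frac1{2p(p-1)}\sum_{i\ne j}|a_i-a_j|.
$$

Here $a_i-a_j=c-\eta_k\langle u_k,\xi_k^i\rangle+\eta_k\langle u_k,\xi_k^j\rangle$ for an $\mathcal F_k$-measurable $c$. Any centered variable $X$ satisfies $\mathbb E|X|\le\mathbb E|c-X|+|c|\le2\mathbb E|c-X|$. Integrating out $\xi_k^j$ by Jensen's inequality therefore gives

$$
\mathbb E_k|a_i-a_j|\ge\frac{\eta_k}2\mathbb E_k|\langle u_k,\xi_k^i\rangle|\ge\frac{\eta_k}2\big(\rho|Pu_k|-L|u_k|R_k\big).
$$

The last step compares $\xi_k^i$ with $\xi(0,\omega_k^i)$ using Assumption 3. Finally, $|u_k|\le MR_k$. ∎

**Lemma 10** (Preliminary bounds).

$$
\|f(w_k)\|_{q/2}\lesssim\eta_k,\qquad\|R_k\|_q\lesssim\eta_k^{1/2},\qquad\|A_k\|_q\lesssim\eta_k,\qquad\|A_k^\perp\|_q\lesssim\eta_k^{3/2}.
$$

*Proof.* Assumption 3 gives $\|g_k^i\|_q\le1+(M+L)\|R_k\|_q$. Since $R_{k+1}\le R_k+\eta_kG_k$, all norms below are finite at every step.

Write $\phi_k=\|f(w_k)\|_{q/2}$, $\chi_k=\|D_k\|_q^2$ and $N_k=1+\phi_k+\chi_k$. As $R_k\le\sqrt{2f(w_k)}+D_k$, we have

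$$
\|R_k\|_q^2\le4\phi_k+2\chi_k,\qquad\|G_k\|_q^2+\|\bar\xi_k\|_q^2\le CN_k,\qquad\|A_k\|_q^2\le2\chi_k+C\eta_k^2N_k.\tag{13}
$$

By (6) and (10),

$$
\chi_{k+1}\le(1-\beta)\chi_k+C\eta_k^2N_k.\tag{14}
$$

Let $X=(1-\eta_k)f(w_k)$ and $Y=-\eta_k\langle u_k,\bar\xi_k\rangle$. Hölder's inequality and $\|u_k\|_q^2\le2M\phi_k$ give $\|Y\|_{q/2}^2\le C\eta_k^2\phi_kN_k$. By Lemma 5 and $\eta_k\le1/2$,

$$
\|X+Y\|_{q/2}^2\le(1-\eta_k)^2\phi_k^2+C\eta_k^2\phi_kN_k\le\big((1-\eta_k)\phi_k+C\eta_k^2N_k\big)^2.
$$

By (11), $0\le f(w_{k+1})\le X+Y+\mathcal E_k$. Hence, for a constant $C_1\ge1$,

$$
\phi_{k+1}\le(1-\eta_k)\phi_k+C_1\chi_k+C\eta_k^2N_k.
$$

Combine this with (14). Since $\eta_k\le\beta/2$, the sum $U_k=\phi_k+2C_1\chi_k/\beta$ satisfies

$$
U_{k+1}\le(1-\eta_k)U_k+C\eta_k^2(1+U_k)\le(1-\eta_k/2)U_k+C\eta_k^2,
$$

provided $\varepsilon$ is small enough. Lemma 6 gives $U_k\lesssim\eta_k$, so $N_k\lesssim1$. Applying Lemma 6 to (14) now gives $\chi_k\lesssim\eta_k^2$. With (13), this proves the first three bounds.

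Since $Q\xi(0,\omega)=0$, we have $\|G_k^\perp\|_q\le p(M+L)\|R_k\|_q\lesssim\eta_k^{1/2}$. The projected form of (10) and Lemma 6 give $\|D_k^\perp\|_q\lesssim\eta_k^{3/2}$. The last bound follows. ∎

**Lemma 11** (Directions in $V$). $\mathbb E|P\nabla f(\bar x_k)|^2\lesssim\eta_k^2/\rho^2$.

*Proof.* Put $r_k=\sqrt{h(w_k)}$. Lemma 8(a) gives $r_k\le|Pu_k|$. Lemma 8(b), the projected form of (10), and Lemma 9 then yield

$$
\mathbb E_kr_{k+1}^2\le r_k^2-\frac{\beta\rho}4\eta_kr_k+\eta_k^2B_k,\qquad
\eta_k^2B_k:=\eta_kLMR_k^2+\mathbb E_k\mathcal E_k+MR_k\,\mathbb E_kA_k^\perp.
$$

By Lemma 10 and Hölder's inequality, each of the three terms defining $\eta_k^2B_k$ has $L^{q/2}$ norm $\lesssim\eta_k^2$. Thus $\|B_k\|_{q/2}\lesssim1$. By Lemma 8(c) and Lemma 10,

$$
\|r_{k+1}-r_k\|_q\le\sqrt{M/2}\,\|A_k\|_q\lesssim\eta_k,\qquad\|r_k\|_4^2\le\|f(w_k)\|_2\lesssim\eta_k.
$$

Fix a large $K$, and put $\eta=\eta_K$ and $N=\lceil1/\eta\rceil$. Admissibility gives $N\le1+1/\eta_0+K/16$, so $K-N\to\infty$ as $K\to\infty$. It also gives $1/\eta_{K-N}\ge1/\eta-N/16\ge1/(2\eta)$. Hence $\eta\le\eta_k\le2\eta$ for $K-N\le k\le K$.

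Lemma 7 now applies with $a=\beta\rho/16$ and with $4B_k$ in place of $B_k$. It gives $\mathbb Er_K^2\lesssim\eta_K^2/\rho^2$. To finish, use $|P\nabla f(\bar x_K)|\le\sqrt{2M}\,r_K+MD_K$ and $\rho\le1$. ∎

**Lemma 12** (Directions in $V^\perp$). $\mathbb E|Q\bar x_k|^2\lesssim\eta_k^2/\rho^2$.

*Proof.* Write $y=\bar x_k$ and $\eta=\eta_k$, and set

$$
e_k=\mathbb E|Q\bar x_k|^2,\qquad n_k=\mathbb E|\bar x_k|^2,\qquad H_k=\sum_i\mathbb E|Q\delta_k^i|^2.
$$

Subtracting the average from (2) gives

$$
\delta_{k+1}^i=(1-\beta)\delta_k^i-\eta\big(\nabla f(x_k^i)-\bar\nabla_k\big)-\eta(\xi_k^i-\bar\xi_k).
$$

The last term is conditionally centered, and

$$
\sum_i\mathbb E_k|Q(\xi_k^i-\bar\xi_k)|^2\le\sum_i\mathbb E_k|Q\xi_k^i|^2\le L_\perp^2\sum_i|x_k^i|^2\le pL_\perp^2(|y|^2+D_k^2).
$$

Using (6), $|\nabla f(x_k^i)-\bar\nabla_k|\le MD_k$ and Lemma 10, we obtain for large $k$

$$
H_{k+1}\le(1-\beta)H_k+pL_\perp^2\eta^2n_k+C\eta^4.\tag{15}
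$$

Next, (5) and the projected form of (10) give

$$
\mathbb E_k|Q\bar x_{k+1}|^2\le|Qy|^2-2\eta\langle Qy,\bar\nabla_k\rangle+2\beta\langle Qy,Q\delta_k^{I_k}\rangle+\mathbb E_k(A_k^\perp)^2.
$$

Put $F=|P\nabla f(y)|+MD_k$. Since $\langle Qy,\nabla f(y)\rangle=\langle y,\nabla f(y)\rangle-\langle y,P\nabla f(y)\rangle$, we have

$$
\langle Qy,\bar\nabla_k\rangle\ge|y|^2-|y|F\ge\tfrac34|y|^2-F^2.
$$

Whichever worker is the leader,

$$
2\beta\langle Qy,Q\delta_k^{I_k}\rangle\le\frac\eta2|y|^2+\frac{2\beta^2}\eta\sum_i|Q\delta_k^i|^2.
$$

Lemmas 10 and 11 give $\mathbb EF^2\lesssim\eta^2/\rho^2$ and $\mathbb E(A_k^\perp)^2\lesssim\eta^3$. Therefore

$$
e_{k+1}\le e_k-\eta n_k+\frac{2\beta^2}\eta H_k+\frac{C\eta^3}{\rho^2}.\tag{16}
$$

Let $\tilde H_k=4\beta H_k/\eta_k$. By (7), (15), condition (4) and $\eta\le\beta/2$,

$$
\tilde H_{k+1}\le\Big(1-\frac{3\beta}4\Big)\tilde H_k+\frac\eta2n_k+C\eta^3.
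$$

The third term on the right of (16) equals $\frac\beta2\tilde H_k$. Adding the two recursions, and using $n_k\ge e_k$ and $\beta/4\ge\eta/2$, gives

$$
e_{k+1}+\tilde H_{k+1}\le\Big(1-\frac\eta2\Big)(e_k+\tilde H_k)+\frac{C\eta^3}{\rho^2}.
$$

Lemma 6 completes the proof. ∎

**Proof of Theorem 1.** For every $y$,

$$
|y|^2\le\langle y,\nabla f(y)\rangle=\langle y,P\nabla f(y)\rangle+\langle Qy,\nabla f(y)\rangle\le|y|\big(|P\nabla f(y)|+M|Qy|\big).
$$

Lemmas 11 and 12 therefore give $\mathbb E|\bar x_k|^2\lesssim\eta_k^2/\rho^2$. Since $f(x_k^i)\le M|\bar x_k|^2+MD_k^2$, the upper bound follows from Lemma 10.

For the lower bound, note that $x_{k+1}^i+\eta_k\xi_k^i$ is $\mathcal F_k$-measurable. Hence

$$
\|x_{k+1}^i\|_2\ge\eta_k\|\xi_k^i\|_2\ge\eta_k\big(\sigma_2-L\|x_k^i\|_2\big).
$$

Put $\ell_k=\|x_k^i\|_2/\eta_k$. Since $\eta_{k+1}\le\eta_k$ and $L\eta_k\le1$, we get $\ell_{k+1}+\ell_k\ge\sigma_2$. Thus $\limsup\ell_k\ge\sigma_2/2$, and $f(x)\ge|x|^2/2$ gives the claim. ∎

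### 5.4 Proofs from Section 3.2

**Proof of Theorem 2.** Write $\mathbb R^6=\mathbb R^4\times\mathbb R^2$ and $b_k=\beta_k+m\eta_k\in(0,1]$. Start worker 1 at $(a_0,0)$, where $|a_0|^2=\eta_0\sigma^2/(18m)$. Start every other worker at $(a_0,v_0)$, where $v_0\ne0$. The sample $\omega$ is a uniform sign.

*The oracle.* At a point $(y,v)$ with $v\ne0$, let $\xi=\omega\sigma\,(0,v^\perp/|v|)$, where $v^\perp$ is $v$ rotated by a right angle.

On the subspace $v=0$ we define the noise along a binary tree, in breadth-first order. Each node carries a pair $(a,y)\in\mathbb R^4\times\mathbb R^4$, and the root carries $(a_0,a_0)$. At a node of depth $k$, choose a unit vector $e\in\mathbb R^4$ orthogonal to $a$ and $y$. Give its two children the pairs

$$
\Big((1-m\eta_k)a\mp\frac{\eta_k\sigma}3e,\ \ (1-b_k)y+\beta_ka\Big),
$$

and set $\xi((a,0),\omega)=\omega\frac\sigma3(e,0)$.

There are infinitely many choices of $e$ and only finitely many earlier nodes. We can therefore make the first components of all nodes distinct, so the definition is consistent. At all remaining points, let $\xi=0$. This oracle is unbiased, is bounded by $\sigma$, and does not depend on $p$.

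*The trajectory.* Suppose worker 1 has been the leader at all steps before $k$. Then $x_k^1=(a_k,0)$ and $x_k^i=(y_k,v_k^i)$ for $i\ge2$, where $(a_k,y_k)$ is a node of depth $k$. During these steps, the difference $s_j=y_j-a_j$ obeys $s_{j+1}=(1-b_j)s_j\pm\eta_j\sigma e/3$. The noise enters $a_{j+1}$ with the opposite sign. Orthogonality gives

$$
\langle a_k,s_k\rangle=-\frac{\sigma^2}9c_k,\qquad|s_k|^2\le\frac{\sigma^2}9c_k,\qquad|v_k^i|^2=\sigma^2n_k,\tag{17}
$$

where $c_0=0$, $n_0=|v_0|^2/\sigma^2>0$, and

$$
c_{k+1}=(1-m\eta_k)(1-b_k)c_k+\eta_k^2,\qquad n_{k+1}=(1-b_k)^2n_k+\eta_k^2.
$$

The middle bound in (17) uses $0\le1-b_k\le1-m\eta_k$. Since $n_k>0$, the vectors $v_k^i$ never vanish.

*Worker 1 remains the leader.* Let $t_k=\eta_k^2/b_k$. As $b_k$ is nonincreasing, (7) gives $t_{k+1}\ge(1-b_k/2)t_k$. Also $c_{k+1}\le(1-b_k)c_k+b_kt_k$. By induction, $c_k\le2t_k$.

A second induction gives $n_k>c_k/4$. Indeed, if this holds at step $k$, then

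$$
n_{k+1}-\frac{c_{k+1}}4\ge\big((1-b_k)^2-(1-b_k)\big)\frac{c_k}4+\frac34\eta_k^2\ge\frac34\eta_k^2-\frac{b_kc_k}4\ge\frac{\eta_k^2}4.
$$

By (17), for every $i\ge2$,

$$
|x_k^i|^2-|x_k^1|^2\ge2\langle a_k,s_k\rangle+|v_k^i|^2=\sigma^2\Big(n_k-\frac29c_k\Big)>0.
$$

Thus worker 1 is the unique best worker at step $k$, and hence at every step.

*The error.* We have $|a_{k+1}|^2=(1-m\eta_k)^2|a_k|^2+\eta_k^2\sigma^2/9$. If $|a_k|^2\ge\eta_k\sigma^2/(18m)$, this is at least $\eta_k\sigma^2/(18m)\ge\eta_{k+1}\sigma^2/(18m)$. By induction,
$$f(x_k^i)\ge\frac m2|a_k|^2\ge\frac{\eta_k\sigma^2}{36}.$$

If $\beta_k\ge16m\eta_k$, then $|s_k|^2\le2\sigma^2t_k/9\le\eta_k\sigma^2/(72m)\le|a_k|^2/4$. The first block of $\bar x_k$ is $a_k+(1-1/p)s_k$, which then has norm at least $|a_k|/2$. This proves the last claim. ∎

### 5.5 Proofs from Section 3.3

Let $S_k=\frac1p\sum_i|\delta_k^i|^2$. The next lemma bounds the cost of the pull by an exponential-weights calculation.

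**Lemma 13.** *For the tempered leader and $\beta\le1/p$, the expectation over the choice of $I_k$ satisfies*

$$
\mathbb E_{I_k}f(w_k)\le f(\bar x_k)+\frac{M\beta}pS_k.
$$

*Proof.* Drop the index $k$. The case $T=0$ is trivial. Otherwise, $|\delta^i|\le2\max_j|x^j-z_{k-1}|$ gives $T\ge pM|\delta^i|^2$ for every $i$. Put

$$
a_i=\langle\nabla f(\bar x),\delta^i\rangle,\qquad b_i=\frac{M\beta}2|\delta^i|^2,\qquad c_i=f(x^i)-f(\bar x)-a_i,\qquad v_i=b_i-c_i.
$$

Then $\bar a=0$, and smoothness gives $f(w)\le f(\bar x)+\beta(a_I+b_I)$. Both $b_i$ and $c_i$ lie in $[0,\frac M2|\delta^i|^2]$, so
$$|v_i|\le\frac M2|\delta^i|^2\le\frac T{2p}.$$

The selection probabilities are proportional to $e^{-(a_i+c_i)/T}$. Apply Jensen's inequality twice, and use $e^t\le1+t+t^2$ for $|t|\le1$:

$$
\exp\Big(\frac{\mathbb E_I(a_I+b_I)}T\Big)\le\frac{\frac1p\sum_ie^{v_i/T}}{\frac1p\sum_ie^{-(a_i+c_i)/T}}\le\exp\Big(\frac{\bar c}T+\frac{\bar v}T+\frac1{pT^2}\sum_iv_i^2\Big).
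$$

Consequently

$$
\mathbb E_I(a_I+b_I)\le\bar b+\frac1{pT}\sum_iv_i^2\le\frac{M\beta}2S+\frac M{4p}S\le\frac MpS.\qquad∎
$$

**Proof of Theorem 3.** Write $\eta=\eta_k$. The hypotheses give

$$
\beta\le\frac12,\qquad M\eta\le\frac\beta2,\qquad\nu M\eta\le\frac1{20},\qquad\nu M^2\eta^2\le\frac\beta{40}.\tag{18}
$$

*One-step estimates.* Put $S_k^i=\frac1p\sum_j|x_k^i-x_k^j|^2=|\delta_k^i|^2+S_k$. The average of $S_k^i$ over $i$ is $2S_k$. Since $\beta^2|\delta_k^{I_k}|^2\le p\beta^2S_k\le S_k$, equation (5) gives

$$
\frac1p\sum_i|x_k^i-w_k|^2\le2S_k,\qquad|x_k^i-w_k|^2\le2S_k^i.
$$

Hence $|\bar\nabla_k-u_k|^2\le2M^2S_k$. By Assumption 2, the conditional variances $\Sigma^i=\mathbb E_k|\xi_k^i|^2$ satisfy

$$
\bar\Sigma\le\sigma^2+2\nu|u_k|^2+4\nu M^2S_k,\qquad\Sigma^i\le\sigma^2+2\nu|u_k|^2+4\nu M^2S_k^i.\tag{19}
$$

Independence gives $\mathbb E_k|\bar\xi_k|^2=\bar\Sigma/p$. By (5), smoothness and $M\eta\le1$,

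$$
\begin{aligned}
\mathbb E_kf(\bar x_{k+1})&\le f(w_k)-\eta\langle u_k,\bar\nabla_k\rangle+\frac\eta2|\bar\nabla_k|^2+\frac{M\eta^2}{2p}\bar\Sigma\\
&\le f(w_k)-\frac\eta2|u_k|^2+\eta M^2S_k+\frac{M\eta^2}{2p}\bar\Sigma.
\end{aligned}\tag{20}
$$

The map $x\mapsto(1-\beta)x-\eta\nabla f(x)$ is $(1-\beta)$-Lipschitz, and $(1-\beta)^2\le1-\frac32\beta$. The leader cancels in the difference of two workers, so

$$
\mathbb E_k|x_{k+1}^i-x_{k+1}^j|^2\le\Big(1-\frac{3\beta}2\Big)|x_k^i-x_k^j|^2+\eta^2(\Sigma^i+\Sigma^j).\tag{21}
$$

Averaging over $i$ and $j$ gives $\mathbb E_kS_{k+1}\le(1-\frac32\beta)S_k+\eta^2\bar\Sigma$.

*The average of the workers.* Define

$$
c_k=2M\Big(\frac1p+\frac{M\eta_k}\beta\Big),\qquad\psi_k=\frac{\eta_k}p+\frac{M\eta_k^2}\beta,\qquad\Phi_k=f(\bar x_k)-f^*+c_kS_k.
$$

The weights $c_k$ are nonincreasing and lie in $[2M/p,\,2M]$. By (20) and the bound on $\mathbb E_kS_{k+1}$,

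$$
\mathbb E_k\Phi_{k+1}\le f(w_k)-f^*-\frac\eta2|u_k|^2+\Big(\eta M^2+c_k\Big(1-\frac{3\beta}2\Big)\Big)S_k+\frac54c_k\eta^2\bar\Sigma.
$$

By (18) and (19), the last term is at most

$$
\frac52M\eta\sigma^2\psi_k+\frac\eta4|u_k|^2+\frac\beta8c_kS_k.
$$

Now use $|u_k|^2\ge2m(f(w_k)-f^*)$, and then Lemma 13. Since $\eta M^2+M\beta/p=\beta c_k/2$, the total coefficient of $S_k$ is at most $(1-\frac78\beta)c_k\le(1-\frac{m\eta}2)c_k$. Therefore

$$
\mathbb E\Phi_{k+1}\le\Big(1-\frac{m\eta}2\Big)\mathbb E\Phi_k+\frac52M\eta\sigma^2\psi_k.
$$

Let $\Xi_k=\Delta_0\prod_{j<k}(1-m\eta_j/2)+7\kappa\sigma^2\psi_k$. By (7), $\psi_{k+1}\ge(1-m\eta/8)\psi_k$. It follows that

$$
\Xi_{k+1}\ge\Big(1-\frac{m\eta}2\Big)\Xi_k+\frac{21}8M\eta\sigma^2\psi_k.\tag{22}
$$

As $\Phi_0\le\Delta_0\le\Xi_0$, induction gives $\mathbb E\Phi_k\le\Xi_k$ for all $k$.

*Individual workers.* Average (21) over $j$ only. Using (18), (19) and $S_k\le S_k^i$, we get

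$$
\mathbb E_kS_{k+1}^i\le(1-\beta)S_k^i+2\eta^2\sigma^2+4\nu\eta^2|u_k|^2.
$$

Lemma 13 gives $\mathbb E|u_k|^2\le2M\,\mathbb E\Phi_k\le2M\Xi_k$. Also $M\eta^2\sigma^2\le\beta\Xi_k/7$. With (18), these imply

$$
M\,\mathbb ES_{k+1}^i\le(1-\beta)M\,\mathbb ES_k^i+\Big(\frac27+\frac15\Big)\beta\,\Xi_k\le(1-\beta)M\,\mathbb ES_k^i+\frac\beta2\Xi_k.
$$

We have $MS_0^i\le\Xi_0$, and (22) gives $\Xi_{k+1}\ge(1-\beta/2)\Xi_k$. By induction, $M\,\mathbb ES_k^i\le\Xi_k$ for all $k$.

Finally, smoothness and Young's inequality give

$$
f(x_k^i)-f^*\le f(\bar x_k)-f^*+\frac{|\nabla f(\bar x_k)|^2}{2M}+M|\delta_k^i|^2\le2\Phi_k+MS_k^i.
$$

Taking expectations yields $\mathbb Ef(x_k^i)-f^*\le3\Xi_k$, which is the stated bound. ∎

**Proof of Proposition 4.** Put $s^2=\sigma^2/(m^2dn)$, and condition on the internal randomness of the algorithm. A gradient query at any point is equivalent to observing $\theta$ plus independent $N(0,ns^2I)$ noise. We may reveal all $n$ of these observations at the start. The posterior of $\theta$ is then Gaussian with covariance $(s^2/2)I$.

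A value query at $x$ reveals only $\langle\theta,x\rangle$, and $x$ is determined by the earlier observations. By induction, the posterior after $n$ value queries is Gaussian, with covariance $s^2/2$ times an orthogonal projection of rank at least $d-n\ge d/2$. Hence $\mathbb E|\hat x-\theta|^2\ge ds^2/4$, and

$$
\mathbb E[f_\theta(\hat x)-f_\theta^*]=\frac m2\,\mathbb E|\hat x-\theta|^2\ge\frac{\sigma^2}{8mn}.\qquad∎
$$
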